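\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathtt{X}}
\newcommand{\Y}{\mathtt{Y}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\Once}{\mathtt{O}}
\newcommand{\Un}{\mathbin{\mathtt{U}}}
\newcommand{\Sn}{\mathbin{\mathtt{S}}}
\newcommand{\LTL}{\ensuremath{\mathit{LTL}}}
\newcommand{\PLTL}{\ensuremath{\mathit{LTL}[\mathtt{YS}]}}
\newcommand{\LL}{\ensuremath{\mathit{LTL}{+}\Lambda}}
\newcommand{\TP}{\ensuremath{\mathit{TPhL}^-}}
\newcommand{\TPo}{\ensuremath{\mathit{TPhL}^-_o}}
\newcommand{\LS}{\Lambda_{\mathtt{S}}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\filter}{\mathsf{filter}}
\newcommand{\mk}{\mathit{mark}}
\newcommand{\out}{\mathit{out}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\id}{\mathrm{id}}

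\title{Eliminating Definitions with Past and Future:\\
A Maximally Succinct Finite First-Order Temporal Basis over $\mathbb{N}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal languages such as that of the event processing system Phenesthe+ aim at conciseness in two ways: they offer new modalities, and they let users name subformulae and reuse them. By Kamp's theorem, finitely many modalities suffice for first-order expressive power. We ask whether finitely many also suffice for succinctness.

We show that over the natural numbers they do. We give one unary modality $\Lambda$, definable in Linear Temporal Logic with past (LTL), such that every specification with shared subformulae, over any finite set of first-order connectives, has an equivalent tree-shaped formula of polynomial size in LTL extended with $\Lambda$. Up to a polynomial, this is therefore a most succinct temporal logic with finitely many first-order connectives, and its formulae are as succinct as its circuits. Without $\Lambda$, the elimination of definitions has exponential cost, both in LTL and in the event and state fragment of Phenesthe+. With past connectives only, past specifications have polynomial-size formulae if a polynomial delay is allowed, and some finite set of past connectives avoids the delay if and only if $\mathsf{P/poly}=\mathsf{NC^1/poly}$.
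\end{abstract}

\section{Introduction}

Temporal logics describe how facts change with time, and in monitoring and complex event processing they serve as programming languages. Over the natural numbers, Kamp's theorem~\cite{Kamp} says that Linear Temporal Logic with past (\LTL) defines every first-order modality. New modalities are proposed nonetheless, because they may shorten what users have to write.

The language of Phenesthe+ is a case in point. Pitsikalis, Lisitsa and Totzke~\cite{PLT} show that its event and state fragment \TP\ has the expressive power of \LTL. They argue that its operators give more concise formulae, and they leave the study of succinctness to future work. Their system also lets a phenomenon be named and then used in later definitions. Two questions lie behind this design. Does the search for more concise operators ever end, so that some finite choice is best? And can a good choice of operators do the work of definitions?

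One would expect the second answer to be negative. A list of propositional definitions is a Boolean circuit, and circuits are believed not to have formulae of polynomial size. Temporal definitions look harder still, since a subformula passes only one bit per instant to its parent.

We answer both questions positively, with no complexity assumption. The idea is that a formula can use the time line itself as memory. It has to do so on an arbitrary trace, without auxiliary atoms, and without the modular counting that would divide time into regular blocks. Our contributions, for time $\mathbb{N}$, are the following.
\begin{itemize}
\item We give one unary modality $\Lambda$ such that every specification over any finite set of first-order connectives has an equivalent formula of \LL\ of polynomial size (Theorem~\ref{thm:main}). The same holds for \TP\ extended with $\Lambda$ (Theorem~\ref{thm:tphl}).
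\item We show that neither \LTL\ nor \TP\ has this property without $\Lambda$. A natural specification of size $O(n)$ requires formulae of size at least $2^n-1$ (Theorem~\ref{thm:lower}).
\item For past specifications we obtain polynomial-size past formulae that report with a polynomial delay. Removing the delay is equivalent to $\mathsf{P/poly}=\mathsf{NC^1/poly}$ (Theorems~\ref{thm:delay} and~\ref{thm:barrier}).
\end{itemize}
Section~\ref{sec:lang} fixes the languages, and Section~\ref{sec:example} gives a maritime example of the use of definitions. Section~\ref{sec:succ} proves the main theorem and the lower bound. Section~\ref{sec:stream} treats past formulae, and Section~\ref{sec:disc} discusses earlier work and open questions.

\section{The Languages}
\label{sec:lang}

\textbf{Formulae and specifications.} A \emph{signal} is a map $\mathbb{N}\to\{0,1\}$. A \emph{trace} gives a signal to each atom; we also view it as an infinite word over sets of atoms. A \emph{connective} maps a fixed number of signals to a signal. It is \emph{first-order} if its output is defined from its inputs by a formula of the first-order monadic logic of order with one free variable. A \emph{basis} is a finite set of first-order connectives.

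A \emph{formula} is a tree of connectives and atoms, and its size is its number of nodes. A \emph{specification} is a list of definitions $g_i:=\phi_i$, where the formula $\phi_i$ may use the names $g_j$ with $j<i$. It denotes the signal of its last name, and its size is the total size of the $\phi_i$. Thus a specification is a circuit, or a formula with shared subformulae. Equivalence ($\equiv$) means having the same value at every instant of every trace.

\textbf{\LTL.} The basis of \LTL\ is $\top,\bot,\neg,\wedge,\vee,\X,\Y,\mathtt{U},\mathtt{S}$, and \PLTL\ omits $\X$ and $\mathtt{U}$. Here $\X$ and $\Y$ refer to the next and the previous instant, and $\Y\phi$ is false at $0$. An instant is \emph{decisive} for $(\alpha,\beta)$ if $\beta$ or $\neg\alpha$ holds there. The value of $\alpha\Un\beta$ at $t$ is the value of $\beta$ at the first decisive instant $\geq t$, and is false if there is none. For $\alpha\Sn\beta$ we use the last decisive instant $\leq t$. We write $\F\phi=\top\Un\phi$ and $\Once\phi=\top\Sn\phi$, and treat $\to$ and $\leftrightarrow$ as abbreviations. A \emph{shift} is an iterate $\X^k$ or $\Y^k$, and $\X^{-k}$ means $\Y^k$.

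\textbf{The fragment \TP.} We use \TP\ \cite{PLT} with propositional event atoms. Its event formulae $\phi,\psi$ denote signals and are closed under Boolean connectives. Its state formulae $\sigma,\tau$ denote sets of disjoint intervals, each with at least two instants. Such a set is determined by the signal $\widehat\sigma$ that holds at $t$ when $[t,t+1]$ lies inside one of the intervals. In these terms the semantics of~\cite{PLT} reads:
\begin{align*}
\widehat{\phi\rightarrowtail\psi}&=\neg\psi\Sn\phi, &
\start(\sigma)&=\widehat\sigma\wedge\neg\Y\widehat\sigma,\\
\widehat{\phi\looparrowright\psi}&=(\neg\psi\Sn\phi)\wedge\X\bigl(\F\psi\wedge\neg(\neg\psi\Un\phi)\bigr), &
\fin(\sigma)&=\neg\widehat\sigma\wedge\Y\widehat\sigma,\\
\widehat{\sigma\setminus\tau}&=\widehat\sigma\wedge\neg(\Y\widehat\tau\vee\widehat\tau\vee\X\widehat\tau), &
(\phi\in\sigma)&=\phi\wedge(\widehat\sigma\vee\Y\widehat\sigma).
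\end{align*}
As in the first-order translation of~\cite{PLT}, we let $\in$ take unbounded intervals into account. The operators $\sqcup$ and $\sqcap$ act as $\vee$ and $\wedge$. The operator $\filter$ keeps the intervals whose length satisfies a comparison with a constant in $\mathbb{N}\cup\{\infty\}$; each instance of it is definable with Boolean connectives, $\X$, $\Y$ and $\F$. The fragment \TPo\ omits $\looparrowright$ and $\filter$.

When definitions are allowed, the choice between these languages hardly affects size. The following is a quantitative form of the equivalences in~\cite{PLT}.

\begin{theorem}
\label{thm:linear}
Specifications of \TP\ without $\filter$ and specifications of \LTL\ translate into each other with linear overhead. The same holds for \TPo\ and \PLTL.
\end{theorem}
\begin{proof}
Since arguments can be named, it suffices to define each operator by a fixed formula of the other language. One direction is displayed above. For the other, $\widehat\sigma$ is the event $(\top\in\sigma)\wedge\neg\fin(\sigma)$, and
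\begin{align*}
\alpha\Sn\beta&\equiv\widehat{\beta\rightarrowtail\neg\alpha}, &
\Y\phi&\equiv(\top\in(\phi\rightarrowtail\top))\wedge\neg\start(\phi\rightarrowtail\top),\\
\alpha\Un\beta&\equiv\beta\vee(\gamma\wedge\widehat{\delta\looparrowright\beta}), &
\X\phi&\equiv(\phi\wedge\neg\start(\phi\looparrowright\top))\vee\start(\neg\phi\looparrowright\top),
\end{align*}
where $\gamma=\alpha\wedge\neg\beta$ and $\delta=(\gamma\wedge\neg\Y\gamma)\vee(\neg\alpha\wedge\neg\beta)$. For $\X$, note that $\start(\phi\looparrowright\top)\equiv\phi\wedge\X\neg\phi$. For $\mathtt{U}$, note that $\widehat{\delta\looparrowright\beta}$ holds on a maximal run of $\gamma$ exactly when $\beta$ holds just after the run.
\end{proof}

\textbf{The modality $\Lambda$.} Put $s=\phi\wedge\Y\phi$ and $r=\phi\wedge\Y^2\phi$. We define two unary first-order connectives:
\begin{align*}
\LS\phi&=\phi\wedge\bigl(\Y^3\phi\to(\neg r\Sn s)\bigr), &
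\Lambda\phi&=\LS\phi\wedge\bigl(\Y^4\phi\to(\neg r\Un s)\bigr).
\end{align*}
Informally, the signal $\phi$ carries both data and commands. Two true instants at distance $1$ set a latch, and two at distance $2$ reset it. Two at distance $3$ or $4$ read the latch, from the past or from the future. Isolated true instants pass through unchanged. The logic \LL\ adds $\Lambda$ to \LTL\ as a connective of size one. We use $\LS$ on its own only in Section~\ref{sec:stream}.

\section{A maritime property expressed with definitions}
\label{sec:example}

\textbf{Port overflow.} A port has berths $0,\dots,n-1$, and the atoms $\mathit{enter}$ and $\mathit{leave}$ report vessel movements. We want a warning when a vessel arrives and all berths are taken. Put $\mathit{arr}_0:=\mathit{enter}\wedge\neg\mathit{leave}$ and $\mathit{dep}_0:=\mathit{leave}\wedge\neg\mathit{enter}$, and for $k<n$ define
\begin{align*}
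\mathit{busy}_k&:=\mathit{arr}_k\rightarrowtail\mathit{dep}_k,\\
\mathit{arr}_{k+1}&:=\mathit{arr}_k\wedge\neg\start(\mathit{busy}_k),\\
\mathit{dep}_{k+1}&:=\mathit{dep}_k\wedge\neg\fin(\mathit{busy}_k).
\end{align*}
Finally, let $\mathit{overflow}_n:=\mathit{arr}_n$. An arrival takes the first free berth, and a departure frees the first busy one. Hence the number of busy berths is a counter that saturates at $0$ and at $n$, and $\mathit{overflow}_n$ holds when an arrival finds it at $n$.

This familiar cascade of latches is a \TPo\ specification of size $O(n)$. Unfolding it gives a formula of exponential size. We shall see that exponential size is unavoidable in \LTL\ and in \TP, while polynomial size suffices with $\Lambda$.

\section{Succinctness}
\label{sec:succ}

Our main result is the following.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ such that for every basis $B$ there is a constant $c_B$ with the following property. Every specification over $B$ of size $n$ is equivalent over $\mathbb{N}$ to a formula of \LL\ of size at most $c_Bn^c$ with the same atoms. For fixed $B$, the formula is computable in polynomial time.
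\end{theorem}

A formula is a specification with one definition, so \LL\ is at least as succinct as every basis, up to a polynomial. Taking for $B$ the basis of \LL\ shows that its formulae and its circuits are polynomially equivalent.

The proof has three parts. Section~\ref{sec:markers} selects well-spaced instants, the markers, such that the trace is periodic far from them, and shows that these periodic stretches can be skipped. Section~\ref{sec:programs} shows that a formula can run a program at all markers in parallel. Section~\ref{sec:simulation} writes a program that evaluates the specification in the memory available between two markers. Section~\ref{sec:lower} then returns to \TP.

\subsection{Preliminaries}

We use the following known results. A finite or infinite word has \emph{period} $\pi\geq1$ if any two of its letters at distance $\pi$ are equal.
\begin{itemize}
\item Over $\mathbb{N}$, every first-order connective is defined at all instants by an \LTL\ formula~\cite{Kamp,Rab}.
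\item A word of length at least $\pi+\pi'-1$ with periods $\pi$ and $\pi'$ has period $\gcd(\pi,\pi')$~\cite{FW}.
\item Every symmetric Boolean function of $N$ variables has a formula over $\neg,\wedge,\vee$ of size $N^{O(1)}$. It is constructed in polynomial time by adding the inputs in depth $O(\log N)$~\cite{Weg}.
\item Boolean formulae with arbitrary gates of bounded fan-in have equivalent formulae over $\neg,\wedge,\vee$ of polynomial size~\cite{Spira,Pratt}; see also~\cite{BKS}.
\end{itemize}

\textbf{Normal form.} By Kamp's theorem, a specification over a fixed basis becomes an \LTL\ specification with linear overhead. We have $\X\phi\equiv\X(\bot\Un\phi)$ and $\alpha\Un\beta\equiv\beta\vee(\alpha\wedge\X(\alpha\Un\beta))$, and likewise for $\Y$ and $\mathtt{S}$. After multiplying $n$ by a constant, we may thus assume that there are at most $n$ atoms and exactly $n$ \emph{gates} $g_1,\dots,g_n$. Each is
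\[
\text{a \emph{future} gate } g_i=\X(\alpha_i\Un\beta_i)\qquad\text{or}\qquad\text{a \emph{past} gate } g_i=\Y(\alpha_i\Sn\beta_i).
\]
Here $\alpha_i$ and $\beta_i$ are Boolean functions of the current values of the atoms and of $g_1,\dots,g_{i-1}$. The specified signal $\out$ is a Boolean function of the current values of the atoms and of all gates. One Boolean circuit of size $O(n)$ computes all these functions. When unfolded, all these signals have temporal nesting depth at most $2n$. By adding idle past gates we may assume that $n$ exceeds any given constant. We fix
\[
L=n^3,\qquad R=256\,n^{31},\qquad W_i=R+(3n+2-i)L\quad(1\leq i\leq n+1).
\]

\subsection{Markers and periodic stretches}
\label{sec:markers}

The \emph{window} at $t$ is the factor of the trace on $[t,t+2L)$. Let $\id(t)<2^{2Ln}$ be the number whose binary digits are the values of the atoms in this window, in a fixed order. Call $t$ \emph{regular} if its window has a period at most $L$, and \emph{irregular} otherwise.

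\begin{lemma}
\label{lem:markers}
There is a formula $\mk$ of size $n^{O(1)}$, a Boolean combination of shifts of atoms and of $\top$, with the following properties on every trace. Call the instants where it holds \emph{markers}. Then $0$ is a marker, distinct markers are more than $L$ apart, and every irregular instant is within distance $R$ of a marker.
\end{lemma}
\begin{proof}
If $0<t'-t\leq L$ and $\id(t)=\id(t')$, then the window at $t$ has period $t'-t$. So distinct irregular instants within distance $L$ have different values of $\id$.

For irregular $t>0$, let $q(t)$ be the least $q\geq2$ such that $\id(t)\not\equiv\id(t')\pmod q$ for all irregular $t'\neq t$ within distance $L$. There are at most $2L$ differences $\id(t)-\id(t')$ to consider. Their product is nonzero and has absolute value below $2^{4L^2n}$, so it has fewer than $4L^2n$ prime divisors. The $j$th prime is at most $j^2$ for $j\geq2$. Hence $q(t)\leq Q$, where $Q=(4L^2n)^2$.

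Give $t$ the colour $(q(t),\,\id(t)\bmod q(t))$, and order colours lexicographically. Give $0$ a new colour below all others. There are at most $Q^2$ colours, and distinct coloured instants within distance $L$ have different colours. Let a marker be a coloured instant whose colour is smaller than that of every other coloured instant within distance $L$. The first two properties are immediate. From a coloured instant that is not a marker we can move by at most $L$ to one of smaller colour. We therefore reach a marker within distance $LQ^2=R$.

It remains to write the formula. The number $\id(t)$ is congruent modulo $q$ to a sum of at most $2Ln$ bits with weights below $q$. If we repeat each bit according to its weight, the condition $\id(t)\equiv j\pmod q$ becomes a symmetric function of polynomially many inputs. So it has a formula of polynomial size. Regularity, colours and markers are defined from these conditions and from single bits by a constant number of nested conjunctions and disjunctions, of polynomial length, and negations. The formulae $\Y^i\top$ tell which instants to the left exist, and hence which one is $0$.
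\end{proof}

Let $\dist(t)$ be the distance from $t$ to the nearest marker. A \emph{stretch} is a maximal interval, possibly infinite, of instants with $\dist(t)>R$. All its instants are regular. Call $t$ \emph{deep} if $\dist(t)>R+2nL$.

\begin{lemma}
\label{lem:stretch}
For every stretch there is $\pi\leq L$ such that, for all $t,t'$ in the stretch:
\begin{enumerate}
\item $\id(t)=\id(t')$ if and only if $t\equiv t'\pmod\pi$;
\item if $t,t'$ are deep and $t\equiv t'\pmod\pi$, then each of $\alpha_i,\beta_i,\out$ has the same value at $t$ and $t'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi,\pi'\leq L$ be the least periods of the windows at two consecutive instants of the stretch. Their overlap has length $2L-1$, so it has period $\gcd(\pi,\pi')$. It contains a full period of each window, so both windows have period $\gcd(\pi,\pi')$, and $\pi=\pi'$. Thus all these windows have the same least period $\pi$, and the trace has period $\pi$ on their union. This gives one direction of (1). Conversely, suppose that $t<t'$, $\id(t)=\id(t')$ and $t'-t\equiv\delta\pmod\pi$ with $0<\delta<\pi$. Then $\id(t+\delta)=\id(t)$, so the window at $t$ has period $\delta$, a contradiction.

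For (2), let the stretch be $[x,y]$, where $y$ may be $\infty$. We show that an \LTL\ formula of temporal depth at most $d$ has period $\pi$ on $[x+d\pi,y-d\pi]$. This suffices, since the deep instants form $[x+2nL,y-2nL]$. Atoms, Boolean connectives, $\X$ and $\Y$ are immediate. For $\alpha\Un\beta$, let $t$ and $t+\pi$ lie in $[x+d\pi,y-d\pi]$. If $[t,t+\pi)$ has no decisive instant, the values at $t$ and $t+\pi$ are equal. Otherwise let $t^*$ be the first one. By induction, $t^*+\pi$ is the first decisive instant from $t+\pi$ on, and $\beta$ has the same value there. The case of $\mathtt{S}$ is symmetric.
\end{proof}

Call $t$ \emph{$i$-visible} if $\dist(t)\leq W_i$, and \emph{near} if it is $(n+1)$-visible. We define truncated gates $g'_1,\dots,g'_n$ in order. The gate $g'_i$ has the same operator as $g_i$. At $i$-visible instants its arguments are $\alpha_i$ and $\beta_i$, evaluated on the atoms and on $g'_1,\dots,g'_{i-1}$. At all other instants its arguments are $\top$ and $\bot$, so these instants are not decisive. Let $\out'$ be the output computed from the truncated gates.

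\begin{lemma}
\label{lem:truncate}
The gates $g'_i$ and $g_i$ agree at all $(i+1)$-visible instants. Hence $\out'$ and $\out$ agree at all near instants.
\end{lemma}
\begin{proof}
By induction on $i$, the arguments of $g'_i$ and $g_i$ agree at $i$-visible instants. Let $t$ be $(i+1)$-visible. Let $t^*$ be the nearest instant that is decisive for the arguments of $g_i$, strictly after $t$ for a future gate and strictly before $t$ for a past gate. If $t^*$ does not exist or is $i$-visible, the two gates agree at $t$.

Otherwise $\dist(t^*)>W_i\geq R+(2n+2)L$ and $|t^*-t|>L$. Move $t^*$ towards $t$ by the period $\pi\leq L$ of its stretch. The result is a deep instant of the same stretch, strictly between $t$ and $t^*$. It is decisive by Lemma~\ref{lem:stretch}, which contradicts the choice of $t^*$.
\end{proof}

\subsection{Formulae as programs}
\label{sec:programs}

Consider a machine with Boolean registers $c_1,\dots,c_J$ at every marker, initially $0$, where $J\geq4$ and $18(J+1)\leq L$. A \emph{program} is a sequence of instructions, each executed at all markers simultaneously. There are four kinds.
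\begin{itemize}
\item \emph{Load:} $c_k:=\theta$, where the \LTL\ formula $\theta$ is evaluated at the marker.
\item \emph{Compute:} $c_k:=\neg(c_i\vee c_j)$.
\item \emph{Past transfer:} $c_1$ receives the value of $c_2$ at the nearest strictly earlier marker where $c_2$ or $c_3$ is $1$. It receives $0$ if there is no such marker.
\item \emph{Future transfer:} $c_4$ receives the corresponding value from the strictly later markers.
\end{itemize}
A transfer is used only when no marker has $c_2=c_3=1$. The size of a program includes the sizes of the loaded formulae.

\begin{lemma}
\label{lem:machine}
For every program of size $N$ and every register, there is a formula of \LL\ of size $(N+n)^{O(1)}$ whose value at each marker is the final content of that register at that marker.
\end{lemma}
\begin{proof}
For $j\in\mathbb{N}$, \emph{cell} $j$ of a marker $m$ is the instant $m+9j+4$. These instants are defined by $\mathit{at}_j=\Y^{9j+4}\mk$. At each stage a set $I$ of cell numbers is \emph{live}. It is the same for all markers and lies within $2(J+1)$ consecutive numbers. Since markers are more than $L$ apart, live cells are at least $9$ apart, and those of an earlier marker come before those of a later one. We maintain a formula $\phi$, initially $\bot$, that is true exactly at the live cells containing $1$. It is updated by two operations, and each of them uses $\phi$ \emph{only once}.

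\emph{Writing.} To write $\theta$ into cell $k$, replace $\phi$ by
\[
(\phi\wedge\neg\mathit{at}_k)\vee\Y^{9k+4}(\mk\wedge\theta).
\]
A cell number may be added to $I$ with content $0$, and may be removed after writing $\bot$ into it.

\emph{Scanning.} Let $A,B\subseteq I$ be disjoint and let $k\in I\setminus(A\cup B)$. Put $h=3$ for a past scan and $h=4$ for a future scan. First write $\top$ into cell $k$. Then replace $\phi$ by $\Lambda\psi\wedge\bigvee_{j\in I}\mathit{at}_j$, where
\[
\psi=\phi\vee\bigvee_{j\in A}\Y^{9j+3}\mk\vee\bigvee_{j\in B}\Y^{9j+2}\mk\vee\Y^{9k+4-h}\mk .
\]
Thus $\psi$ adds a true instant, a \emph{tag}, at distance $1$ before each $A$-cell, at distance $2$ before each $B$-cell, and at distance $h$ before cell $k$. By the spacing, two true instants of $\psi$ within distance $4$ must be a tag and its own cell. So $\psi\wedge\Y\psi$ holds exactly at the $A$-cells containing $1$, and $\psi\wedge\Y^2\psi$ holds exactly at the $B$-cells containing $1$. At live cells other than $k$, both $\Y^3\psi$ and $\Y^4\psi$ are false, so their contents are unchanged. At cell $k$ only $\Y^h\psi$ of these two is true. Hence cell $k$ receives $1$ exactly when, in the direction of the scan, the nearest $A$-cell or $B$-cell containing $1$ exists and is an $A$-cell.

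\emph{Instructions.} Between instructions, the live cells form a \emph{frame} $e,\dots,e+J$. Cell $e$ contains $1$, and cell $e+j$ contains $c_j$. We start with $e=0$. A load is a write. A transfer is a scan with $A=\{e+2\}$ and $B=\{e+3\}$: a past scan into cell $e+1$, or a future scan into cell $e+4$. In both cases the marker's own cells $e+2$ and $e+3$ lie on the side that is not scanned.

For $c_k:=\neg(c_i\vee c_j)$ we build a new frame at $e'=e+J+1$. Write $\top$ into cell $e'$. For each $l\neq k$, copy $c_l$ into cell $e'+l$ by a past scan with $A=\{e+l\}$ and $B=\{e\}$. Compute cell $e'+k$ by a past scan with $A=\{e\}$ and $B=\{e+i,e+j\}$. Cell $e$ stops all these scans before they reach the cells of an earlier marker. Finally, erase the old frame.

There are $O(NJ)$ operations, and all cell numbers are $O(NJ)$. Each operation adds polynomially many nodes to $\phi$. At the end, $\X^{9(e+k)+4}\phi$ reads $c_k$ at every marker.
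\end{proof}

\subsection{Specifications and \LL}
\label{sec:simulation}

Each marker will be responsible for up to $2W_1+1$ instants. This is far more than its number of registers, so it cannot store the values of the gates at those instants. We recompute these values instead, with the help of a composition rule.

\textbf{Boxes.} A \emph{box} is a map $f:\{0,1\}^n\to\{0,1\}^n$ whose $i$th coordinate $f_i(x)$ depends only on $x_1,\dots,x_i$ and is nondecreasing in $x_i$. Once $x_1,\dots,x_{i-1}$ are fixed, $f_i$ is constantly $1$, constantly $0$, or equal to $x_i$. We say that the box \emph{sets}, \emph{resets} or \emph{passes} coordinate $i$, respectively.

A \emph{row} is a finite or infinite sequence $f^0,f^1,\dots$ of boxes. Given a \emph{boundary vector} $b\in\{0,1\}^n$, we define an \emph{input} $x^j$ for each box $f^j$, one coordinate at a time. Suppose that the coordinates below $i$ are known for all boxes. Take the nearest box that does not pass coordinate $i$, strictly to the right of $j$ if $g_i$ is a future gate, and strictly to the left if it is a past gate. Then $x^j_i$ is $1$ if this box sets, $0$ if it resets, and $b_i$ if there is no such box. In particular, if the neighbour $j'$ of $j$ on that side exists, then
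\begin{equation}
\label{eq:step}
x^j_i=f^{j'}_i(x^{j'}).
\end{equation}

The \emph{product} of a finite row maps $b$ to the vector whose $i$th coordinate is $f^j_i(x^j)$, where $j$ is the first index for a future gate and the last index for a past gate. The product is again a box. It passes coordinate $i$ if all its factors do. Otherwise it acts as the first factor that does not pass, or the last such factor for a past gate.

This gives the \emph{grouping rule}. If a row is cut into consecutive finite groups, its inputs can be found in two steps: compute the inputs of the row of products, and use each of them as the boundary vector of its group. The proof is by induction on the coordinate. Indeed, the nearest box that does not pass is either in the same group, or is the factor that determines the action of the nearest product that does not pass. Also, identity boxes may be inserted or deleted without changing the other inputs.

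\begin{proof}[Proof of Theorem~\ref{thm:main}]
Associate with each instant $t$ the box
\[
f^t_i(x)=\begin{cases}\beta_i\vee(\alpha_i\wedge x_i)&\text{if $t$ is $i$-visible,}\\ x_i&\text{otherwise,}\end{cases}
\]
where $\alpha_i,\beta_i$ are evaluated on the atoms at $t$ and on $x_1,\dots,x_{i-1}$. In the row $f^0,f^1,\dots$ with boundary vector $0$, the input of $f^t$ is $(g'_1(t),\dots,g'_n(t))$.

Put $W=W_1$. An instant with $\dist(t)\leq W$ is \emph{owned} by the first marker within distance $W$ of it. All other instants have identity boxes. The sets owned by the markers are intervals, in the same order as the markers. Give each marker $m$ a row of \emph{slots} $o=-W,\dots,W$. Slot $o$ holds $f^{m+o}$ if $m$ owns $m+o$, and the identity otherwise. Pad this row with identities to length $n^{32}$, which is possible for large $n$. Up to identity boxes, the concatenation of these rows is the row of all instants.

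\emph{Products in small memory.} We claim that for $0\leq h\leq32$ a program can evaluate the product of any fixed $n^h$ consecutive slots, on a vector held in registers, with $O((h+1)n^2)$ registers and $O(n^{2h+1})$ instructions.

Let $h=0$. A padding slot is trivial. For slot $o$, load the atoms at $m+o$ and, for each $i$, the bit that says whether $m+o$ is an $i$-visible instant owned by $m$. Each of these bits is defined at $m$ by a polynomial-size Boolean combination of shifts of atoms, $\top$ and $\mk$. The box is then evaluated with $O(n)$ instructions and registers.

For $n^{h+1}$ slots, form $n$ groups of $n^h$ slots, and reserve $n$ registers for the input of each group. For $i=1,\dots,n$, go through the groups from right to left if $g_i$ is a future gate, and from left to right otherwise. Start with $b_i$ and apply~\eqref{eq:step} to the products of the groups. The last application gives coordinate $i$ of the whole product. Each application needs only coordinates up to $i$ of one input, and these are already known. There are $n^2$ evaluations of smaller products, and they all reuse the same registers. This proves the claim. Note that the procedure also finds the inputs of the $n$ groups.

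\emph{The program.} Let $F^m$ be the product of all slots of $m$. We first compute at each marker the input $x$ of $F^m$ in the row of all these products, with boundary vector $0$. For $i=1,\dots,n$, put
\[
c_2:=F^m_i(x_1,\dots,x_{i-1},0),\qquad c_3:=\neg F^m_i(x_1,\dots,x_{i-1},1).
\]
These bits say that $F^m$ sets and that it resets coordinate $i$, so they are not both $1$. A future or past transfer, according to the type of $g_i$, now yields $x_i$.

Next fix a slot $o$. Using $x$ as the boundary vector, compute the inputs of the $n$ groups, keep that of the group containing $o$, and repeat inside this group. By the grouping rule, after $32$ rounds we have the input of slot $o$. If $m$ owns $m+o$, this input consists of the values of the truncated gates at $m+o$, and from it we compute $\out'(m+o)$. The program has polynomial size and uses $J=O(n^2)$ registers, so $18(J+1)\leq L$ for large $n$. By Lemma~\ref{lem:machine}, there is a formula $\rho_o$ of polynomial size whose value at every marker $m$ owning $m+o$ is $\out'(m+o)$.

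\emph{Near instants.} Let $\mathit{own}_o$ say at a marker $m$ that $m$ owns $m+o$, and put
\[
\nu=\bigvee_{|o|\leq W}\X^{-o}(\mk\wedge\mathit{own}_o\wedge\rho_o).
\]
By Lemma~\ref{lem:truncate}, $\nu$ agrees with $\out$ at all near instants.

\emph{The remaining instants.} Put $V=W_{n+1}=R+(2n+1)L$. Suppose that $t$ is not near, and let $m$ be the last marker before $t$. Then $t>m+V$, and there is no marker in $(m,t+V]$. So the $L$ instants $m+o$ with $V-L<o\leq V$ are near, deep, and in the same stretch as $t$, which is deep too. By Lemma~\ref{lem:stretch}, at least one of them has the same window as $t$, and each that does has the same value of $\out$ as $t$. Write $\mathit{last}(\theta)=\neg\mk\Sn(\mk\wedge\theta)$ for the value of $\theta$ at the last marker. Then $\out$ agrees at $t$ with
\[
\nu'=\bigvee_{V-L<o\leq V}\Bigl(\mathit{last}(\X^o\nu)\wedge\bigwedge_{p}\ \bigwedge_{0\leq j<2L}\bigl(\X^jp\leftrightarrow\mathit{last}(\X^{o+j}p)\bigr)\Bigr),
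\]
where $p$ ranges over the atoms. This includes the case of an infinite last stretch.

Finally, with $\mathit{near}=\bigvee_{|o|\leq V}\X^o\mk$, we have
\[
\out\equiv(\mathit{near}\wedge\nu)\vee(\neg\mathit{near}\wedge\nu').
\]
This formula contains polynomially many copies of the formulae $\rho_o$. Its size is therefore a polynomial in $n$ whose degree does not depend on the original basis. Every step of the construction takes polynomial time.
\end{proof}

\subsection{\TP\ with and without $\Lambda$}
\label{sec:lower}

We first show that the same modality makes definitions dispensable in \TP.

\begin{theorem}
\label{thm:tphl}
Theorem~\ref{thm:main} also holds when the target language is \TP\ without $\filter$, extended with $\Lambda$ as an operator on events.
\end{theorem}
\begin{proof}
The formula built above contains no $\mathtt{U}$. On each of its branches, the number of shifts and occurrences of $\mathtt{S}$ is bounded by an absolute constant, because the operations of Lemma~\ref{lem:machine} apply only Boolean connectives and $\Lambda$ to $\phi$. It thus suffices to define $\mathtt{S}$ by a fixed formula, as in Theorem~\ref{thm:linear}, and to define $\X^kp$ and $\Y^kp$ by \TP\ formulae of size $k^{O(1)}$. Substitution then increases the size only polynomially.

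Call a signal sparse if it never holds at two consecutive instants. For sparse $\psi$, we have $\Y\psi=\fin(\psi\rightarrowtail\top)$ and $\X\psi=\start(\neg\psi\looparrowright\top)$. These formulae use $\psi$ once and are sparse again. The signals $u=\start(p\rightarrowtail\top)$ and $d=\fin(p\rightarrowtail\top)$ mark where $p$ goes up and down. They are sparse, so their shifts have formulae of linear size. Now $\Y^kp\equiv(\neg\Y^kd)\Sn\Y^ku$, and
\[
\X^kp\equiv\Bigl(p\wedge\bigwedge_{0<i\leq k}\neg\X^id\Bigr)\vee\bigvee_{0<j\leq k}\Bigl(\X^ju\wedge\bigwedge_{j<i\leq k}\neg\X^id\Bigr).\qedhere
\]
\end{proof}

Without $\Lambda$ the situation is different. Call a connective of any arity \emph{simple} if it is definable with Boolean connectives, $\X$, $\Y$, $\F$ and $\Once$. All operators of \TP\ except $\rightarrowtail$ and $\looparrowright$ are simple, including every instance of $\filter$.

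\begin{theorem}
\label{thm:lower}
Let $n\geq1$. Every formula built from simple connectives and from $\mathtt{U},\mathtt{S},\rightarrowtail,\looparrowright$ that is equivalent to $\mathit{overflow}_n$ has at least $2^n-1$ occurrences of the last four operators.
\end{theorem}
\begin{proof}
Regard $\F$ and $\Once$ as primitive, and define the \emph{rank} of an \LTL\ formula as follows. Atoms and constants have rank $0$. Boolean connectives, $\X$, $\Y$, $\F$ and $\Once$ take the maximum rank of their arguments. If $\alpha$ and $\beta$ have ranks $i$ and $j$, then $\alpha\Un\beta$ and $\alpha\Sn\beta$ have rank $\max(i,j,\min(i,j)+1)$.

Unfold the given formula into an \LTL\ formula $\Phi$. Simple connectives do not increase the rank. By the equations in Section~\ref{sec:lang}, $\rightarrowtail$ and $\looparrowright$ act on ranks as $\mathtt{U}$ does. By induction, rank $k$ therefore requires at least $2^k-1$ occurrences of the four operators in the original formula. It remains to show that $\Phi$ has rank at least $n$.

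\emph{Two traces.} Let $H$ be the height of the syntax tree of $\Phi$, and put $M=2H+1$. Start with the one-letter words $a_0=\varnothing$, $b_0=\{\mathit{enter}\}$ and $c_0=\{\mathit{leave}\}$, and define
\[
z_{k+1}=a_k^M\,b_k\,a_k^M\,z_k\,a_k^M\,c_k\,a_k^M\qquad\text{for }z\in\{a,b,c\}.
\]
Count arrivals minus departures. By induction, the totals of $a_k,b_k,c_k$ are $0,1,-1$. Their prefixes have maximum counts $k,k+1,k$ and minimum counts $0,0,-1$. Consider
\[
w=a_n^\omega,\qquad w'=a_n^{H+2}\,b_n\,a_n^\omega .
\]
Then $\mathit{overflow}_n$ never holds in $w$, and it holds somewhere in the factor $b_n$ of $w'$.

For each $k\leq n$, both traces split into \emph{$k$-pieces} $a_k,b_k,c_k$, with names $a,b,c$. We call the $n$-pieces \emph{blocks} and number them from $0$. The \emph{$d$-view} of a $k$-piece is the sequence of names of the $2d+1$ consecutive $k$-pieces centred on it, padded with $a$ before the origin. Let $d\leq H$ and $k<j\leq n$. By the choice of $M$:
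\begin{quote}
$(*)$ The $d$-views of the $k$-pieces inside a $j$-piece do not depend on the surroundings of that $j$-piece. The set of these views is the same for every $j$-piece: it consists of the sequences with at most one name other than $a$.
\end{quote}

\emph{Claim.} Let $d\leq H$ and $k<n$, and let $\phi$ have height at most $d$ and rank at most $k$. Then:
\begin{enumerate}
\item[(i)] $\phi$ has the same values in $w$ and $w'$ on the blocks numbered below $d$;
\item[(ii)] on the other blocks, the sequence of values of $\phi$ on a $k$-piece is a function of the $d$-view of that piece, and the function is the same for both traces.
\end{enumerate}
Together with $(*)$, these imply that $\phi$ agrees in the two traces on blocks $0,\dots,H+1$.

We use induction on $d$. Atoms, Boolean connectives, $\X$ and $\Y$ are immediate. Let $\phi$ be $\alpha\Un\beta$ or $\alpha\Sn\beta$, where $\F$ and $\Once$ are included with $\alpha=\top$. Call the blocks numbered at least $d-1$, in both traces, \emph{late}. One of the two arguments is $\top$ or has rank at most $k-1$. This argument takes the same set of values on every late $k$-piece. That is trivial for $\top$, and otherwise follows from $(*)$ and from (ii) for $(k-1)$-pieces.

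Suppose that this argument makes some late instant decisive, by being a false $\alpha$ or a true $\beta$. Then every late $k$-piece contains a decisive instant. From block $d$ on, the values of $\phi$ on a $k$-piece are determined by the arguments on that piece and its two neighbours. This gives (ii). The values on earlier blocks are determined by the arguments on blocks $0,\dots,d$, which gives (i).

Otherwise $\alpha$ is true throughout the late blocks, or $\beta$ is false throughout them. In either case $\beta$ has the same value $v$ at all late decisive instants. By $(*)$ and by (ii) for the two arguments, either every late block contains a decisive instant or none does. In the first case $\phi$ equals $v$ from block $d$ on, and (i) follows as before. In the second case $\phi$ is constant on the late blocks, and all its values are determined by the arguments on the blocks that are not late. These agree in the two traces. This proves the claim.

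If $\Phi$ had rank at most $n-1$, then (ii) and $(*)$ would show that it takes the same set of values on block $H+2$ of $w$ and of $w'$. This is false for $\mathit{overflow}_n$.
\end{proof}

By Theorem~\ref{thm:main}, $\mathit{overflow}_n$ has a formula of \LL\ of size $n^{O(1)}$. So neither \LTL\ nor \TP\ is maximally succinct, and no collection of simple connectives can take the place of $\Lambda$.

\section{Streams and past formulae}
\label{sec:stream}

A \emph{past connective} is one whose value at $t$ depends only on its arguments at instants $\leq t$; \emph{future connectives} are defined symmetrically. Formulae of past connectives suit stream processing, as their value at $t$ is known once the stream has been read up to $t$. The formula of Theorem~\ref{thm:main} uses future operators even when the specification does not. We show that they can then be traded for a delay. Note that $\LS$ is a past connective.

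\begin{theorem}
\label{thm:delay}
For every specification $g$ of \PLTL\ or of \TPo\ of size $n$, there are $D=n^{O(1)}$ and a formula of \PLTL\ extended with $\LS$, of size $n^{O(1)}$, that is equivalent to $\Y^Dg$.
\end{theorem}
\begin{proof}
The normal form of $g$ has only past gates. Its program has no future transfer, so the construction of Lemma~\ref{lem:machine} uses only past scans. In these, $\Lambda$ can be replaced by $\LS$. We obtain a polynomial-size formula $\phi\equiv g$ whose only connective that looks ahead is $\X$. Let $D$ be the nesting depth of $\X$ in $\phi$.

Push $\Y^D$ down to the leaves of $\phi$. The shift $\Y^d$ commutes with $\wedge$, $\vee$, $\Y$, $\mathtt{S}$ and $\LS$. For the other connectives use
\[
\Y^d\neg\alpha\equiv\Y^d\top\wedge\neg\Y^d\alpha,\qquad \Y^d\X\alpha\equiv\Y^d\top\wedge\Y^{d-1}\alpha\quad(d\geq1).
\]
This removes every $\X$ and adds $O(D)$ nodes for each node of $\phi$.
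\end{proof}

The removal of the delay is exactly the classical problem of circuits versus formulae.

\begin{theorem}
\label{thm:barrier}
The following are equivalent.
\begin{enumerate}
\item There is a basis of past connectives in which every \PLTL\ specification has an equivalent formula of polynomial size.
\item Every Boolean circuit has an equivalent Boolean formula of polynomial size, that is, $\mathsf{P/poly}=\mathsf{NC^1/poly}$.
\end{enumerate}
Statement (2) also follows from the analogue of (1) for future connectives and future specifications. It follows as well if some basis has polynomial-size formulae for all \LTL\ specifications over all finite traces, or over one of $\mathbb{Z}$, $\mathbb{Q}$ and $\mathbb{R}$.
\end{theorem}
\begin{proof}
Assume (2). Give every subformula of the specification a name, and apply Theorem~\ref{thm:delay} to every name $g_i$, with a common delay $D$. The values of all names at an instant are computed by a Boolean circuit of size $O(n)$ from the current atoms and from the names and atoms at the previous instant. Here all values before the origin are taken to be $0$. Iterating $D$ times gives a circuit of polynomial size that computes the current output from the signals $\Y^Dg_i$, $\Y^jp$ and $\Y^j\top$ with $j\leq D$. By (2) it has a formula of polynomial size. Substituting the formulae of Theorem~\ref{thm:delay} for the signals $\Y^Dg_i$ proves (1).

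For the other implications, regard a Boolean circuit as a specification without temporal operators, and take an equivalent temporal formula of polynomial size. In each setting there are traces on which every occurrence of a connective acts as a Boolean gate. For past connectives, evaluate at instant $0$. For future connectives, evaluate at $0$ on the traces where all atoms are false afterwards; the later values of each subformula are then fixed. For finite traces, take length one. Over $\mathbb{Z}$, $\mathbb{Q}$ or $\mathbb{R}$, take constant traces, on which every subformula is constant by invariance under translations. In each case we obtain a polynomial-size Boolean formula with gates of bounded fan-in, and hence one over $\neg,\wedge,\vee$.
\end{proof}

Unless this collapse holds, the future is thus needed in Theorem~\ref{thm:main} even for specifications that speak only about the present.

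\section{Related work \& Discussion}
\label{sec:disc}

For propositional formulae, the choice of a complete finite basis affects size only polynomially~\cite{Spira,Pratt}. Berkholz, Kuske and Schwarz~\cite{BKS} showed that this fails in modal logic, where varying the Boolean connectives gives exactly two succinctness classes. Pfau~\cite{Pfau} studies such gaps for modal logic and CTL, including the gap between modal formulae and their representation with sharing. These works keep the modalities fixed, whereas Theorem~\ref{thm:main} covers all finite sets of first-order modalities. Succinctness results for linear time typically compare particular logics or fragments~\cite{EVW,Markey,GS,Artale}. The difference between tree size and circuit size also arises when cascades of automata are translated into past formulae~\cite{Borelli}. In first-order logic, extra quantified variables can be used to avoid repeating a subformula~\cite{FR}, but a temporal formula has no such variables. We know of no earlier finite temporal basis with the property in Theorem~\ref{thm:main}.

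The closest technique is that of Bundala and Ouaknine~\cite{BO}. They evaluate a planar Boolean circuit by composing formula contexts that use their argument once, and Lemma~\ref{lem:machine} shares this idea. Their trace is constructed for the circuit and marks the positions of its gates. In our setting the trace is arbitrary, the circuit is itself temporal, and the answer is required at every instant. Lemma~\ref{lem:markers} adapts the colour reduction of Cole and Vishkin~\cite{CV} and Linial~\cite{Linial}, using a single round to keep the formula small. Placing markers everywhere except in periodic regions goes back to Krieger~\cite{Krieger} and also underlies string synchronising sets~\cite{KK}. The rank in Theorem~\ref{thm:lower} is a Strahler number, and a similar rank is used for upper bounds in~\cite{BKS}. The nested words in that proof are of the kind used for the dot-depth hierarchy~\cite{BK}. Hierarchies for the ordinary nesting depth of until and since appear in~\cite{EW,TW}.

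To summarise, over $\mathbb{N}$ a single extra modality makes \LTL, and the event and state fragment of Phenesthe+, as succinct as any temporal language with finitely many first-order connectives, up to a polynomial, even if that language allows definitions. Neither logic has this property on its own.

Several questions remain. The degree of our polynomial is very large, so the translation is not a practical one, and the best exponent is unknown. We have not compared \TP\ and \LTL\ when neither may use definitions, and we have not characterised the maximally succinct bases. Our upper bounds do not cover $\filter$ with constants written in binary, nor the phenomena of Phenesthe+ that hold on overlapping intervals.

\end{document}
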